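# The smallest space of Bayesian network classifiers with missing features and several class variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Different directed acyclic graphs (DAGs) can yield the same Bayesian network classifier on every training set. With one class variable and all features observed, every DAG is known to be equivalent in this sense to a minimal class-focused DAG (MC-DAG). We determine the equivalence relation exactly, for any number of class variables, any finite state spaces, and any set of features missing at prediction time. First, we show that two DAGs are equivalent if and only if, after pruning, they agree on certain sets of at most four nodes. This is decidable in polynomial time, and DAGs that fail the test predict different labels on some training set. Second, we construct a space with exactly one DAG per equivalence class. It lies within the MC-DAGs in their original setting, whereas one missing feature can force all features to be parents of the class. Third, we solve both problems when the missing features vary between instances.

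**Keywords:** classification equivalence; missing features; imset; multi-dimensional classification.

## 1. Introduction

A Bayesian network classifier (Friedman et al., 1997) is usually built by choosing a directed acyclic graph (DAG) and filling its tables with conditional frequencies. When several DAGs give the same class posterior whatever the data, a structure search needs only one of them. Markov equivalent DAGs (Verma and Pearl, 1990) are an example, but there are many others.

Acid et al. (2005) called such DAGs *classification-equivalent* and reduced every DAG to a class-focused subgraph, or C-DAG. Mihaljević et al. (2018, Proposition 5) went on to reduce it to an MC-DAG, in which only children of the class have parents, and presented these as the smallest sufficient space. Sugahara et al. (2024) later gave an asymptotically correct learner over DAGs whose class has no parents. The two reductions are sufficient conditions for equivalence. They assume a single class variable and no missing features.

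Summing out variables has been studied under the name of collapsibility. Kim and Kim (2006) and Xie and Geng (2009) determined when a marginal of a fitted DAG equals the fit of its induced subgraph, and Deng et al. (2026) extended this line to causal effects. Guo et al. (2023) found the variables that can be eliminated without loss of asymptotic efficiency. These works compare a DAG with a reduction of itself. To our knowledge, no criterion for two arbitrary DAGs has been given when features are summed out.

This paper strengthens the result of Mihaljević et al. (2018) in three ways. First, we give a necessary and sufficient condition for classification equivalence, allowing missing features and several class variables (Theorem 5). The difficult part is necessity, because summation might cause cancellations that are not visible in the graph. We show that there are none after pruning, and that the predicted labels alone determine the equivalence class.

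Second, we select one canonical DAG from each class in polynomial time (Theorem 11). No smaller space can reproduce the predictions of all DAGs. The MC-DAG result follows as a special case, and we show that it fails with one missing feature.

Third, we allow the missing features to vary (Theorem 14). If any $k$ features may be missing, the class of a DAG is determined by the families that meet the ball of radius $k$ around the class variables in its moral graph.

Section 2 fixes notation. Section 3 states the characterization and Section 4 proves its necessity. Section 5 constructs the smallest space, Section 6 treats varying missing features, and Section 7 concludes.

## 2. Preliminaries

The variables $\mathbf V$ consist of a nonempty set $\mathbf C$ of class variables and a set $\mathbf X$ of $n$ features. Each has finitely many states $0,1,\dots$, and at least two. We fix an order of $\mathbf V$ with the features first. For an assignment $\mathbf v$, we write $\mathbf v_S$ for its restriction to $S\subseteq\mathbf V$.

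In a DAG $\mathcal G$, the *family* of $X$ is $\mathbf{Fa}(X)=\mathbf{Pa}(X)\cup\{X\}$, where $\mathbf{Pa}(X)$ is the set of parents. A *sink* has no children, and $\mathcal G-X$ is the subgraph without $X$. The *moral graph* joins two nodes when they lie in a common family.

For a strictly positive distribution $P$ on $\mathbf V$, let
$$P_{\mathcal G}(\mathbf v)=\prod_{X\in\mathbf V}P(v_X\mid \mathbf v_{\mathbf{Pa}(X)}).$$
If $P$ is the empirical distribution of a training set, this is the maximum likelihood fit. A *task* splits $\mathbf X$ into features $\mathbf O$ that are observed at prediction time and features $\mathbf M$ that are missing and summed out.

**Definition 1** *Two DAGs $\mathcal G,\mathcal H$ are* classification-equivalent *for a task if $P_{\mathcal G}(\mathbf c\mid\mathbf o)=P_{\mathcal H}(\mathbf c\mid\mathbf o)$ for all positive $P$ and all $\mathbf c,\mathbf o$. They* conflict *if, for some positive $P$ and some $\mathbf o$, each posterior has a unique maximizer and the two maximizers differ.*

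With one class variable and $\mathbf M=\emptyset$, the first notion is that of Acid et al. (2005). Positivity ensures that all conditionals exist. A conflict survives small changes of $P$, so it also occurs at a rational $P$, that is, on a finite training set.

Let $\delta_S$ be the indicator of $S$ among the nonempty subsets of $\mathbf V$, with $\delta_\emptyset=0$, and put
$$u_{\mathcal G}=\sum_{X\in\mathbf V}\big(\delta_{\mathbf{Fa}(X)}-\delta_{\mathbf{Pa}(X)}\big).$$
Up to sign and translation, this is the standard imset of Studený (2005), who showed that $u_{\mathcal G}=u_{\mathcal H}$ if and only if the DAGs are Markov equivalent. The definition gives
$$P_{\mathcal G}(\mathbf v)=\prod_S P(\mathbf v_S)^{u_{\mathcal G}(S)},\qquad \sum_{S\ni X}u_{\mathcal G}(S)=1\quad\text{for all }X. \tag{1}$$
The *signature* $w_{\mathcal G}$ is the restriction of $u_{\mathcal G}$ to the sets not contained in $\mathbf O$. If $w_{\mathcal G}=w_{\mathcal H}$, then $P_{\mathcal G}/P_{\mathcal H}$ depends on $\mathbf v$ only through $\mathbf o$. Thus DAGs with equal signatures are classification-equivalent.

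A *term* of $u_{\mathcal G}$ or $w_{\mathcal G}$ is a set with nonzero value. Two nodes are moral neighbours if and only if they share a term of $u_{\mathcal G}$. Indeed, each term lies in a family, and the last family containing both nodes, in a topological order, has value 1.

Let $K_{\mathcal G}(\mathbf M)$ consist of $\mathbf C$ and all nodes joined to it by a moral path inside $\mathbf C\cup\mathbf M$. A family that meets $K=K_{\mathcal G}(\mathbf M)$ lies in $K\cup\mathbf O$. Hence, as a function of $\mathbf v_K$,
$$P_{\mathcal G}(\mathbf v_K\mid\mathbf o)\ \propto \prod_{\mathbf{Fa}(X)\cap K\ne\emptyset}P(v_X\mid\mathbf v_{\mathbf{Pa}(X)})\ \propto\prod_{S\cap K\neq\emptyset}P(\mathbf v_S)^{u_{\mathcal G}(S)}. \tag{2}$$

## 3. Cores

We start with the nodes that can be summed out exactly. Eliminating them amounts to reversing covered arcs (Chickering, 1995) and dropping a barren node (Shachter, 1986). The same operation underlies the collapsibility results cited above.

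**Definition 2** *A node $X=Y_0$ is* removable *if its children can be listed as $Y_1,\dots,Y_k$, $k\ge0$, with $\mathbf{Pa}(Y_i)=\mathbf{Fa}(Y_{i-1})$ for $1\le i\le k$. A DAG is* reduced *if each of its removable nodes in $\mathbf M$ is isolated.*

For example, every sink is removable. Given a removable $X$, delete its arcs and make it a sink whose family is the former $\mathbf{Fa}(Y_k)$. Before and after, the contributions of $Y_0,\dots,Y_k$ to $u_{\mathcal G}$ telescope to the former $\delta_{\mathbf{Fa}(Y_k)}-\delta_{\mathbf{Pa}(X)}$. We call this *sinking* $X$. Since it preserves $u_{\mathcal G}$, the marginal of $P_{\mathcal G}$ on $\mathbf V\setminus\{X\}$ is $P_{\mathcal G-X}$.

**Proposition 3** *(i) A node is removable if and only if it lies in exactly one term of $u_{\mathcal G}$. (ii) If $X$ lies in at most one term of $w_{\mathcal G}$, then $X$ is a sink in some DAG with the same signature.*

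**Proof** For (ii), first delete the arcs into every node whose family lies in $\mathbf O$. This preserves the signature. Let $Y_0,\dots,Y_k$ be, in topological order, the nodes whose families contain $X$ and do not lie in $\mathbf O$. All children of $X$ are listed, so we are done if the list is empty.

Otherwise, on sets containing $X$, the signature agrees with $\sum_i(\delta_{\mathbf{Fa}(Y_i)}-\delta_{\mathbf{Pa}(Y_i)})$. The families are distinct, and $\mathbf{Pa}(Y_j)=\mathbf{Fa}(Y_i)$ requires $j>i$. So $\mathbf{Fa}(Y_k)$ is a term, and each earlier family must be cancelled by a later parent set. Descending from $i=k-1$ gives $\mathbf{Fa}(Y_i)=\mathbf{Pa}(Y_{i+1})$ for all $i<k$. If $Y_0=X$, then $X$ is removable and we sink it.

If $Y_0\ne X$, then $X\in\mathbf O$ and $X$ has no parents. The sum telescopes to $\delta_{\mathbf{Fa}(Y_k)}-\delta_{\mathbf{Pa}(Y_0)}$, which forces $\mathbf{Pa}(Y_0)\subseteq\mathbf O$. Give $X$ the parents $\mathbf{Pa}(Y_0)\setminus\{X\}$. No cycle arises, because each child of $X$ is $Y_0$ or a descendant of $Y_0$. The signature is unchanged and $X$ is now removable, so we sink it.

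For (i), this argument with $\mathbf O=\emptyset$ shows that a node in exactly one term is removable. The converse follows by sinking. ■

A removable node $X$ is isolated exactly when its term is $\{X\}$. Whether a DAG is reduced therefore depends only on its signature.

**Definition 4** *The* core *$\mathcal G^*$ of $\mathcal G$ for a task is obtained in two steps.*

1. *While some non-isolated node of $\mathbf M$ is removable, delete all arcs at the first such node.*
2. *Compute $K=K_{\mathcal G'}(\mathbf M)$ in the resulting DAG $\mathcal G'$, and delete the arcs into every node whose family misses $K$.*

Both steps preserve the class posterior, the first by sinking and the second by (2). Step 2 leaves $K$ and the families meeting it unchanged, and it isolates the missing nodes outside $K$. Thus a core is reduced, and its non-isolated missing nodes are those of $K\setminus\mathbf C$. With one class variable and $\mathbf M=\emptyset$, the core is the C-DAG of Acid et al. (2005).

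Call a set $T$ a *funnel* if $T\subseteq\mathbf{Fa}(X)$ for some $X\in T$. Our main result is the following.

**Theorem 5** *For every task and all DAGs $\mathcal G,\mathcal H$ on $\mathbf V$, these statements are equivalent:*

- *(a) $\mathcal G$ and $\mathcal H$ are classification-equivalent;*
- *(b) $\mathcal G$ and $\mathcal H$ do not conflict;*
- *(c) $w_{\mathcal G^*}=w_{\mathcal H^*}$;*
- *(d) $\mathcal G^*$ and $\mathcal H^*$ have the same funnels $T\not\subseteq\mathbf O$ with $|T|\le4$.*

*In particular, the relation does not depend on the numbers of states and is decidable in time polynomial in $|\mathbf V|$.*

**Proof** We have seen that (c) implies (a), and clearly (a) implies (b). That (b) implies (c) is Proposition 9 below.

For the equivalence of (c) and (d) we adapt the characteristic imsets of Hemmecke et al. (2012). The sum $\sum_{S\supseteq T}u_{\mathcal G}(S)$ counts the $X\in T$ with $T\subseteq\mathbf{Fa}(X)$, so it is the indicator that $T$ is a funnel. By Möbius inversion over supersets, the signature and the funnels $T\not\subseteq\mathbf O$ determine each other.

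Now let $|T|\ge5$ and $Z\in T\setminus\mathbf O$. Then $T$ is a funnel if and only if $T\setminus\{Y\}$ is one for at least three $Y\in T\setminus\{Z\}$. To see this, let $X$ be the topologically last node of $T$. If $T$ is a funnel, any $Y\ne X,Z$ works. Conversely, two of the three choices differ from $X$, and together they give $T\subseteq\mathbf{Fa}(X)$. By induction on $|T|$, the funnels in (d) determine the larger ones. ■

Four cannot be lowered to three. Take $\mathbf M=\emptyset$ and a class variable that is a parent of $X,Y,Z$, and compare $X\to Y\to Z$ with $X\to Y\leftarrow Z$.

## 4. Recovering the signature from predictions

We treat the difference between the scores of two labels as a rational function of $P$. We find its poles, show that it determines the signature, and then recover it from its sign.

The polynomial functions of the cell probabilities $P(\mathbf v)$, subject to their sum being 1, form a polynomial ring. By a *marginal* we mean one of the functions $\ell=P(\mathbf v_S)$ with $S\neq\emptyset$. It *involves* the nodes of $S$. The marginals are pairwise non-proportional polynomials of degree one. Let $\mathcal R$ be the ring obtained by inverting them all. Its units are the nonzero constants times products of integer powers of marginals. We write $\operatorname{ord}_\ell f$ for the exponent of $\ell$ in the factorization of a nonzero rational function $f$.

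A *weighting* $\lambda$ gives each node $X$ a real function $\lambda_X\not\equiv0$ on its states. An assignment to a set of nodes is *admissible* if the product of its weights, written $\lambda(\cdot)$, is nonzero. Define
$$f_{\mathcal G}=\sum_{\mathbf v}\lambda(\mathbf v)P_{\mathcal G}(\mathbf v)\in\mathcal R .$$
At a product distribution we have $P_{\mathcal G}=P$, so $f_{\mathcal G}=\prod_X\mathbb E[\lambda_X]$. In particular, $f_{\mathcal G}\ne0$.

In Sections 4.1 and 4.2, $\mathbf O$ denotes the nodes with exactly one admissible state and $\mathbf M$ those with constant weight. Signatures and reducedness refer to these disjoint sets, which may cover $\mathbf V$. Proposition 3 applies unchanged.

### 4.1 Absence of cancellation

If a reduced DAG has only missing nodes, it has no arcs, since its sinks are isolated. Otherwise it has a sink $X\notin\mathbf M$, found by following arcs from a non-missing node.

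For such a sink let $B=\mathbf{Pa}(X)$. Let $\mathbf z$ range over assignments to $\mathbf V\setminus\{X\}$ and $\mathbf b$ over assignments to $B$. Then
$$f_{\mathcal G}=\sum_{\mathbf z}g_{\mathcal G}(\mathbf z_B)\,r(\mathbf z), \tag{3}$$
where
$$r(\mathbf z)=\sum_i\lambda_X(i)P(\mathbf z,X=i),\qquad g_{\mathcal G}(\mathbf b)=\frac{f^{\mathbf b}_{\mathcal G}}{P(\mathbf b)},\qquad f^{\mathbf b}_{\mathcal G}=\sum_{\mathbf z:\,\mathbf z_B=\mathbf b}\lambda(\mathbf z)P_{\mathcal G-X}(\mathbf z).$$
The coefficients $g_{\mathcal G}(\mathbf b)$ lie in the field $\mathbb F$ of rational functions of the distribution of $\mathbf V\setminus\{X\}$. Since $\lambda_X$ is not constant, the $r(\mathbf z)$ and the coordinates of that distribution are together part of an affine coordinate system for $P$. So the $r(\mathbf z)$ are independent indeterminates over $\mathbb F$.

**Proposition 6** *Let $\mathcal G$ be reduced.*

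*(i) For every marginal $\ell$, $\operatorname{ord}_\ell f_{\mathcal G}$ is the minimum of $\operatorname{ord}_\ell P_{\mathcal G}(\mathbf v)$ over admissible $\mathbf v$. Equivalently, for $\ell=P(\mathbf s)$ with $\mathbf s$ an assignment to $S$,*
$$\operatorname{ord}_\ell f_{\mathcal G}=\begin{cases}0&\mathbf s\text{ not admissible},\\ u_{\mathcal G}(S)&\mathbf s\text{ admissible},\ S\subseteq\mathbf O,\\ \min\{u_{\mathcal G}(S),0\}&\mathbf s\text{ admissible},\ S\not\subseteq\mathbf O.\end{cases} \tag{4}$$

*(ii) For every sink $X\notin\mathbf M$, the map $\mathbf b\mapsto g_{\mathcal G}(\mathbf b)\in\mathbb F$ depends on each coordinate of $\mathbf b$.*

**Proof** The two forms of (i) agree by (1). We use induction on $|\mathbf V|$, for all weightings at once. If all nodes are missing, which includes $\mathbf V=\emptyset$, then $\mathcal G$ has no arcs, $f_{\mathcal G}$ is constant, and (4) holds. Otherwise fix a sink $X\notin\mathbf M$ and write $g=g_{\mathcal G}$.

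For admissible $\mathbf b$, the function $f^{\mathbf b}_{\mathcal G}$ is $f_{\mathcal G-X}$ for the weighting that keeps only the state $b_Y$ of each $Y\in B$. Its missing set is $\mathbf M\setminus B$. These nodes lie in the same families in $\mathcal G-X$ as in $\mathcal G$, so $\mathcal G-X$ is reduced for this weighting. Hence $g(\mathbf b)\ne0$, and induction gives, for $\ell$ not involving $X$,
$$\operatorname{ord}_\ell g(\mathbf b)=\min_{\substack{\mathbf z\text{ admissible}\\ \mathbf z_B=\mathbf b}}\ \operatorname{ord}_\ell\prod_{S\not\ni X}P(\mathbf z_S)^{u_{\mathcal G}(S)}. \tag{5}$$

We first prove (ii). At a product distribution, $g(\mathbf b)=\lambda(\mathbf b)\prod_{Y\notin\mathbf{Fa}(X)}\mathbb E[\lambda_Y]$. So $g$ depends on every non-missing node of $B$. Suppose that it does not depend on some $Y\in B\cap\mathbf M$. Take any $S$ with $Y\in S$ and $X\notin S$, and an admissible $\mathbf z$. Put $\ell=P(\mathbf z_S)$ and $\mathbf b=\mathbf z_B$, and let $\mathbf b'$ differ from $\mathbf b$ only at $Y$. Then $\mathbf b'$ is admissible, and no extension of it agrees with $\mathbf z_S$. By (5),
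$$0=\operatorname{ord}_\ell g(\mathbf b')=\operatorname{ord}_\ell g(\mathbf b)\le u_{\mathcal G}(S).$$
The only term containing $X$ is $\mathbf{Fa}(X)$, with value 1. Thus all terms containing $Y$ have positive values, and these sum to 1 by (1). So $Y$ lies in a single term and is removable. Since $Y$ has a child, this contradicts reducedness.

We now prove (i). If $\ell$ does not involve $X$, then (3) and the independence of the $r(\mathbf z)$ give $\operatorname{ord}_\ell f_{\mathcal G}=\min\operatorname{ord}_\ell g(\mathbf b)$, over admissible $\mathbf b$. The claim follows from (5).

Let instead $\ell=P(\mathbf t,X=j)$, with $\mathbf t$ an assignment to $T\subseteq\mathbf V\setminus\{X\}$. Formula (4) asserts order 1 if $T=B$, $\mathbf{Fa}(X)\subseteq\mathbf O$ and $(\mathbf t,j)$ is admissible, and order 0 otherwise. In the first case $f_{\mathcal G}=\lambda_X(j)g(\mathbf t)\ell$, as required. By (3) the order is never negative, so it remains to show that a positive order forces the first case.

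Over $\mathbb F$, both $f_{\mathcal G}$ and $\ell$ have degree one in the remaining coordinates. A positive order thus means $f_{\mathcal G}=\alpha\ell$ with $0\ne\alpha\in\mathbb F$. For $j'\ne j$, set $P(\mathbf z,X=i)=0$ for all $i\neq j'$, keeping $P(\mathbf z)$ fixed. This gives $\lambda_X(j')f_{\mathcal G-X}=0$. Hence $j$ is the only admissible state of $X$. Comparing coefficients in (3) now yields
$$\lambda_X(j)\,g(\mathbf z_B)=\alpha\,\mathbb 1[\mathbf z_T=\mathbf t].$$
By (ii), $T=B$. Since $g$ is nonzero exactly on admissible assignments, $\mathbf t$ is the only admissible assignment to $B$. So $\mathbf{Fa}(X)\subseteq\mathbf O$. ■

### 4.2 Identifying the signature

The orders in (4) let us recognize a node that can be made a sink. We can then strip the same sink from two DAGs.

**Proposition 7** *If $\mathcal G$ and $\mathcal H$ are reduced and $\rho=f_{\mathcal G}/f_{\mathcal H}$ is a unit of $\mathcal R$, then $w_{\mathcal G}=w_{\mathcal H}$.*

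**Proof** For a node $X$, let $d_{\mathcal G}(X)=1-\sum_\ell\operatorname{ord}_\ell f_{\mathcal G}$, summing over the marginals that involve $X$. Let $n_S$ be the number of admissible assignments to $S$, so that $n_S\ge2$ for $S\not\subseteq\mathbf O$. Writing $a^\pm=\max\{\pm a,0\}$, we obtain from (1) and (4) that
$$d_{\mathcal G}(X)=\sum_{S\ni X,\ S\not\subseteq\mathbf O}\Big(w_{\mathcal G}(S)^++(n_S-1)\,w_{\mathcal G}(S)^-\Big).$$
This is at least the number of terms of $w_{\mathcal G}$ containing $X$. For a sink it equals 0 if $\mathbf{Fa}(X)\subseteq\mathbf O$, and 1 otherwise.

On product distributions $\rho$ is identically 1. There it is also a constant times $\prod_{X,i}P(X=i)^{e(X,i)}$, where $e(X,i)$ sums $\operatorname{ord}_\ell\rho$ over the marginals that set $X=i$. By unique factorization every $e(X,i)$ is zero. Summing over $i$ gives $d_{\mathcal G}(X)=d_{\mathcal H}(X)$.

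We proceed by induction on $|\mathbf V|$, again for all weightings. If all nodes are missing, neither DAG has arcs. Otherwise take a sink $X\notin\mathbf M$ of $\mathcal G$. Then $d_{\mathcal H}(X)\le1$, so by Proposition 3 we may replace $\mathcal H$ by a DAG with the same signature in which $X$ is a sink. If $d_{\mathcal G}(X)=0$, we also delete the arcs into $X$ in both DAGs. These changes preserve signatures, and hence reducedness. They multiply $f_{\mathcal G}$ and $f_{\mathcal H}$ by units, because all admissible assignments agree on $\mathbf O$. We keep the name $\rho$ for the new ratio.

By (4), $f_{\mathcal G}$ and $f_{\mathcal H}$ now have the same order at every marginal involving $X$. Thus $\rho$ contains no such marginal. Let $B$ and $B'$ be the two parent sets of $X$. Comparing coefficients in (3) gives $g_{\mathcal G}(\mathbf z_B)=\rho\,g_{\mathcal H}(\mathbf z_{B'})$ for all $\mathbf z$. Proposition 6(ii) yields $B=B'$, and so
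$$f^{\mathbf b}_{\mathcal G}=\rho f^{\mathbf b}_{\mathcal H}\quad\text{for all }\mathbf b .$$

Multiply this identity by $\prod_{Y\in B\cap\mathbf M}(1+b_Y)$ and sum over $\mathbf b$. The result is $f_{\mathcal G-X}=\rho f_{\mathcal H-X}$ for the weighting that replaces $\lambda_Y(i)$ by $(1+i)\lambda_Y(i)$ for $Y\in B\cap\mathbf M$. Its observed set is $\mathbf O\setminus\{X\}$ and its missing set is $\mathbf M\setminus B$, so both smaller DAGs are reduced for it. By induction they have the same signature. Restoring $X$ adds $\delta_{B\cup\{X\}}-\delta_B$ to both imsets. ■

### 4.3 From predicted labels to signatures

The sign of a rational function can hide some of its factors. The next result rules this out for cores.

**Proposition 8** *Let $\mathcal G$ be a core for a task with one class variable $C$. Let $\lambda_X(i)=\mathbb 1[i=0]$ for $X\in\mathbf O$, $\lambda_X\equiv1$ for $X\in\mathbf M$, and $\lambda_C(i)=\mathbb 1[i=0]-\mathbb 1[i=1]$. Then $f_{\mathcal G}$ is prime in $\mathcal R$.*

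**Proof** Let $K=K_{\mathcal G}(\mathbf M)$, and let $A$ consist of $K$ and its children. Nodes outside $A$ have no parents, and the missing ones are isolated. So, up to a unit, $f_{\mathcal G}$ is
$$\Phi=\sum_{\mathbf v_A}\ \prod_{X\in A}\lambda_X(v_X)\,\theta_X(v_X\mid\mathbf v_{\mathbf{Pa}(X)}),$$
where the nodes outside $A$ are set to 0 and $\theta_X(i\mid\mathbf b)=P(X=i\mid\mathbf b)$.

We first show that $\Phi$ is irreducible as a polynomial in the free parameters $\theta_X(i\mid\mathbf b)$, $i\neq0$. It has degree at most one in each block $\theta_X$. In a factorization $\Phi=\Phi_1\Phi_2$, each block therefore occurs in at most one factor.

Take an arc $X\to Y$ with $X\in K$. As $\mathcal G$ is reduced, there is a directed path $Y=Y_0\to\dots\to Y_k$, $k\geq 0$, whose only non-missing node is $Y_k$. It lies in $A$. Specialize the parameters so that only states 0 and 1 occur, as follows:

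- $X=1$ with probability $\alpha$, whatever its parents;
- $Y=1$ with probability $\beta_i$ when $X=i$;
- each later $Y_j$ copies $Y_{j-1}$, and all other nodes are 0.

Then $\Phi$ becomes
$$(1-\alpha)h(\beta_0)+\lambda_X(1)\,\alpha\,h(\beta_1),\qquad h(\beta)=1-\beta+\lambda_{Y_k}(1)\beta .$$
Here $\lambda_X(1)=\pm1$ and $h$ is not constant. The values at $\alpha=0$ and $\alpha=1$ are not proportional, so this is not a function of $\alpha$ times a function of $(\beta_0,\beta_1)$. Hence $\theta_X$ and $\theta_Y$ occur in the same factor.

Since $K$ is connected in the moral graph, the arcs out of nodes of $K$ connect all of $A$. All blocks thus occur in one factor, and the other is constant. If there are no such arcs, then $A=\{C\}$ and $\Phi$ has degree one. In both cases $\Phi$ is irreducible.

Next, $\mathcal R$ is a localization of a polynomial ring whose variables include the free parameters of $\mathcal G$. This holds for any DAG, by induction on $|\mathbf V|$. Let $X$ be a sink with parents $B$, and let $\mathcal R'$ be the ring for $\mathbf V\setminus\{X\}$. Then $\mathcal R$ is a localization of the polynomial ring over $\mathcal R'$ in the variables $P(\mathbf z,X=i)$, $i\ne0$. For each $\mathbf b$ and $i\ne0$, replace one such variable with $\mathbf z_B=\mathbf b$ by
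$$\theta_X(i\mid\mathbf b)=P(\mathbf b)^{-1}\sum_{\mathbf z:\,\mathbf z_B=\mathbf b}P(\mathbf z,X=i).$$
This linear change of variables is invertible over $\mathcal R'$, which completes the induction.

An irreducible polynomial becomes prime or a unit under localization. Since $f_{\mathcal G}$ vanishes at the uniform distribution, it is not a unit. ■

**Proposition 9** *If $\mathcal G$ and $\mathcal H$ do not conflict for a task, then $w_{\mathcal G^*}=w_{\mathcal H^*}$.*

**Proof** Replace $\mathcal G$ and $\mathcal H$ by their cores. Fix $C\in\mathbf C$ and consider the auxiliary task with class $C$, missing set $\mathbf M$, and all other variables observed. Let $\mathcal G_C,\mathcal H_C$ be the cores for this task. Only step 2 is needed to form them, since $\mathcal G$ and $\mathcal H$ are reduced. Put $f=f_{\mathcal G_C}$ and $f'=f_{\mathcal H_C}$, with the weighting of Proposition 8.

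Let $\mathbf o$ and $\mathbf c^0$ be all zero, and let $\mathbf c^1$ differ from $\mathbf c^0$ only in having $C=1$. Cores preserve posteriors, so $f$ has the sign of $P_{\mathcal G}(\mathbf c^0\mid\mathbf o)-P_{\mathcal G}(\mathbf c^1\mid\mathbf o)$. The same holds for $f'$ and $\mathcal H$. Choose a positive product distribution $Q$ under which $\mathbf c^0$ and $\mathbf c^1$ are equally probable, and more probable than every other class vector. For $P$ near $Q$, both posteriors are maximized only among these two vectors. The absence of conflict gives $ff'\ge0$ near $Q$.

On product distributions, $f$ is a positive multiple of $P(C=0)-P(C=1)$. It thus vanishes at $Q$ with nonzero gradient. Near $Q$, its zero set expresses one coordinate as a smooth function of the others, and $f$ changes sign across this set. By continuity, $f'$ vanishes on it too.

By Proposition 8, $f$ and $f'$ are units times irreducible polynomials. Suppose these polynomials are not proportional. Eliminating the distinguished coordinate then gives a nonzero polynomial in the other coordinates that lies in the ideal they generate. It vanishes on a nonempty open set, which is impossible. So $f/f'$ is a unit, and Proposition 7 shows that $\mathcal G_C$ and $\mathcal H_C$ have the same signature for the auxiliary task.

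In particular they have the same non-isolated missing nodes. Hence step 2 used the same set $K_C$ for both. That step does not alter the imset on sets meeting $K_C$, so $u_{\mathcal G}$ and $u_{\mathcal H}$ agree on those sets. Finally, $K_{\mathcal G}(\mathbf M)=\bigcup_{C\in\mathbf C}K_C=K_{\mathcal H}(\mathbf M)$, and missing nodes outside this union are isolated in both DAGs. Therefore $w_{\mathcal G}=w_{\mathcal H}$. ■

## 5. Canonical DAGs

To obtain a space without redundancy, we rebuild a DAG from its signature. The construction removes one sink at a time, in the spirit of Dor and Tarsi (1992).

**Definition 10** *Given a signature $w$, build $\operatorname{can}(w)$ from the graph without arcs. While $w\neq0$, take the first node $X$ that lies in exactly one term $S$, give it the parents $S\setminus\{X\}$, and subtract $\delta_S-\delta_{S\setminus\{X\}}$ from $w$, ignoring subsets of $\mathbf O$. The* canonical DAGs *of a task are the graphs $\operatorname{can}(w_{\mathcal G^*})$.*

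**Theorem 11** *For every signature $w$, $\operatorname{can}(w)$ is a DAG with signature $w$, computable in polynomial time. For every task, each DAG is classification-equivalent to exactly one canonical DAG. If a space contains, for every DAG, a member that does not conflict with it, then it has at least as many members as there are canonical DAGs.*

**Proof** We show that the current $w$ is always the signature of a DAG on the nodes not yet taken. If $w\ne0$, the topologically last node of that DAG with family not contained in $\mathbf O$ lies in exactly one term. So a choice is available. By Proposition 3 the chosen $X$ may be assumed to be a sink, and then its family is $S$. Deleting it gives a DAG with the updated signature.

The parents of a taken node are taken later or never, so the output is acyclic. When $w=0$, the remaining nodes lie in $\mathbf O$ by (1) and contribute nothing to the signature. The output thus has the original signature. There are at most $|\mathbf V|$ rounds, each with at most $2|\mathbf V|$ terms.

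It follows that $\operatorname{can}(w_{\mathcal G^*})$ is classification-equivalent to $\mathcal G$. By Theorem 5, equivalent DAGs yield the same canonical DAG, which proves uniqueness. Also by Theorem 5, a space as in the last statement must meet every class. ■

We can now place the result of Mihaljević et al. (2018). In an MC-DAG, every arc $X\to Y$ satisfies $C\in\mathbf{Pa}(Y)$.

**Proposition 12** *With one class variable $C$ and $\mathbf M=\emptyset$, every canonical DAG is an MC-DAG. Two MC-DAGs are classification-equivalent if and only if they are Markov equivalent.*

**Proof** Every term of a signature contains $C$, so every feature taken in Definition 10 becomes a child of $C$. If $C$ lies in exactly one term, so does every feature in that term. As features come first, $C$ is taken only when its term is $\{C\}$.

An MC-DAG is its own core, and the terms of its imset that omit $C$ are singletons. By (1), their values follow from the signature. Two MC-DAGs therefore have equal signatures if and only if they have equal imsets. ■

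In this setting the canonical space is a proper subset of the MC-DAGs for $n\ge2$. For instance, it keeps one of the $n!$ complete MC-DAGs. Beyond this setting, the class cannot be kept free of parents.

**Proposition 13** *Let $n\ge2$, $\mathbf C=\{C\}$ and $\mathbf M=\{X_1\}$. Let $\mathcal G$ have exactly the arcs $X_i\to C$, $1\le i\le n$. Then $\mathcal G$ conflicts with every DAG in which $C$ has fewer than $n$ parents.*

**Proof** The DAG $\mathcal G$ is its own core, with signature $\delta_{\{X_1\}}-\delta_{\mathbf X}+\delta_{\mathbf V}$. If $\mathcal H$ does not conflict with it, then $\mathcal H^*$ has this signature. Every feature lies in at least two terms, so the only sink of $\mathcal H^*$ is $C$, with family $\mathbf V$. The claim follows because $\mathcal H^*$ is a subgraph of $\mathcal H$. ■

The same proof works when $X_1$ is a second class variable and nothing is missing. Hence multi-dimensional classifiers that forbid arcs from features to classes (see Bielza et al., 2011) do not meet every equivalence class.

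## 6. Varying sets of missing features

One classifier often has to serve instances with different missing features. Let $\mathfrak M$ be a nonempty collection of subsets of $\mathbf X$ that is closed under taking subsets, and put $L(\mathcal G)=\bigcup_{\mathbf M\in\mathfrak M}K_{\mathcal G}(\mathbf M)$. These sets are computed in $\mathcal G$ itself, without pruning.

**Theorem 14** *Two DAGs $\mathcal G,\mathcal H$ are classification-equivalent for every $\mathbf M\in\mathfrak M$ if and only if $u_{\mathcal G}$ and $u_{\mathcal H}$ agree on all sets meeting $L(\mathcal G)$. In that case $L(\mathcal G)=L(\mathcal H)$.*

**Proof** Call a node *settled* if the two imsets agree on all sets containing it. A settled node has the same moral neighbours in both DAGs. If all nodes of $L(\mathcal G)$ are settled, then $K_{\mathcal G}(\mathbf M)=K_{\mathcal H}(\mathbf M)$ for every $\mathbf M\in\mathfrak M$, and (2) gives equivalence.

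Conversely, assume equivalence for every $\mathbf M\in\mathfrak M$. Theorem 5 with $\mathbf M=\emptyset$ shows that the class variables are settled. Fix $\mathbf M\in\mathfrak M$, and let $Y_0,\dots,Y_k$, $k\ge1$, be a shortest moral path of $\mathcal G$ from $\mathbf C$ to $Y_k$ inside $\mathbf C\cup\mathbf M$. We show by induction on $k$ that $Y_k$ is settled.

The earlier nodes are settled, so the path lies in both moral graphs. For $0<i<k$, the nodes $Y_{i-1}$ and $Y_{i+1}$ are not moral neighbours in $\mathcal G$. Thus $Y_i$ lies in at least two terms and is removable in neither DAG.

Suppose that $Y_k$ is removable in both DAGs. Its only term in $u_{\mathcal G}$ contains the settled node $Y_{k-1}$, and so it is also its only term in $u_{\mathcal H}$. Hence $Y_k$ is settled.

Otherwise, consider the task with missing set $\{Y_1,\dots,Y_k\}\in\mathfrak M$. In a DAG where $Y_k$ is removable, step 1 of Definition 4 isolates it. In a DAG where it is not, step 1 does nothing, and step 2 keeps $Y_k$ non-isolated and preserves the imset on sets containing it. The cores have equal signatures by Theorem 5. So the second case holds for both DAGs, and $Y_k$ is settled. ■

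Applying Definition 10 to the signature of $\mathcal G$ with $\mathbf V\setminus L(\mathcal G)$ in place of $\mathbf O$ therefore selects exactly one DAG from each class of this relation.

If $\mathfrak M$ consists of all sets of at most $k$ features, then $L(\mathcal G)$ is the ball of radius $k$ around $\mathbf C$ in the moral graph. Both the test and the canonical DAG then take polynomial time, uniformly in $k$, although $\mathfrak M$ may be exponentially large. For $k=n$, the condition is Markov equivalence of the connected components that contain class variables.

## 7. Conclusion

Classification equivalence is decided by the small funnels of the core, for any class variables and any features missing at prediction time. Predicted labels already separate the classes, so the canonical DAGs form a smallest space even when only labels matter. MC-DAGs suffice with one class variable and fully observed features, but not once a single feature is missing.

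Our results concern discrete classifiers whose tables are conditionals of a common joint estimate, as in the definition of Acid et al. (2005). They do not cover discriminatively optimized parameters, or parameters fitted separately for each DAG by expectation-maximization. It remains to design local search operators on signatures and to evaluate them on data.

## References

S. Acid, L. M. de Campos, and J. G. Castellano. Learning Bayesian network classifiers: Searching in a space of partially directed acyclic graphs. *Machine Learning*, 59:213–235, 2005.

C. Bielza, G. Li, and P. Larrañaga. Multi-dimensional classification with Bayesian networks. *International Journal of Approximate Reasoning*, 52:705–727, 2011.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

Y. Deng, Y. Sun, Z. Li, and H. Liu. Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941, 2026.

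D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

F. R. Guo, E. Perković, and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, 110:739–761, 2023.

R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349, 2012.

S.-H. Kim and S.-H. Kim. A note on collapsibility in DAG models of contingency tables. *Scandinavian Journal of Statistics*, 33:575–590, 2006.

B. Mihaljević, C. Bielza, and P. Larrañaga. Learning Bayesian network classifiers with completed partially directed acyclic graphs. *Proceedings of Machine Learning Research*, 72:272–283, 2018.

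R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 34:871–882, 1986.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

S. Sugahara, K. Kato, and M. Ueno. Learning Bayesian network classifiers to minimize the class variable parameters. In *AAAI Conference on Artificial Intelligence*, 2024.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

X. Xie and Z. Geng. Collapsibility for directed acyclic graphs. *Scandinavian Journal of Statistics*, 36:185–203, 2009.
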